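# On the Consistency Threshold of the Gaussian Process Latent Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian process latent variable model (GP-LVM) is the standard nonlinear extension of probabilistic principal component analysis. It embeds $n$ observations with $p$ features by maximizing a likelihood over $n$ latent points. Whether this recovers the true latent points, even when the model is correct, has to our knowledge remained unknown.

We answer the question for the squared exponential kernel, working with configurations modulo rigid motions. Maximum likelihood is consistent if $p\ge n/(\log n)^{1/3}$. It is inconsistent if $(\log n)^\gamma\le p\le n/(\log n)^\gamma$, where $\gamma$ is a constant. In the latter range the maximized log-likelihood exceeds that of the truth by $n\log(n/p)+O(n\log\log n)$, and the fitted points scatter over about $n/p$ unit cells. When $p$ is polynomially smaller than $n$, almost all true nearest neighbours are separated. A least squares estimator is consistent whenever $p\to\infty$, so the failure belongs to the likelihood method.

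## 1 Introduction

The GP-LVM of Lawrence (2005) represents an observation $y_i\in\mathbb R^p$ as $f(x_i)+\varepsilon_i$. Here $x_i\in\mathbb R^q$ is a latent point, $\varepsilon_i$ is Gaussian noise, and the coordinates of $f$ are independent Gaussian processes. The function $f$ is integrated out, and the resulting likelihood is maximized over the latent points and the kernel parameters. A linear kernel gives principal component analysis. The squared exponential kernel gives a widely used method of nonlinear dimension reduction.

Three things obstruct a consistency theory. The likelihood is invariant under rigid motions, so only an equivalence class of configurations can be recovered. The quotient is not compact, since groups of points can drift apart. Finally, each observation brings its own parameter, which can be used to fit its noise.

The last two obstacles interact. Place $M$ copies of the true configuration far apart, and let each observation choose the copy that best suits its noise. Each choice gains about $\log M$ in log-likelihood, and each copy costs about $p$, up to logarithms. Copying therefore pays when $p$ is much smaller than $n$. We show that nothing does substantially better than copying.

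*Our contributions are the following.* We locate the consistency threshold at $p=n$, up to powers of $\log n$. The positive result includes the whole proportional regime $p\asymp n$ and puts no constraint on the fitted points. Below the threshold we find the overfit with its exact leading constant, and we describe the geometry of every approximate maximizer.

*The paper proceeds as follows.* Section 2 reviews earlier work, Section 3 states the problem, and Section 4 collects the geometric tools. The results are stated in Section 5 and derived in Section 6 from five lemmas. These are stated in Section 7 and proved in the appendix. Sections 8 and 9 discuss limitations and conclude.

## 2 Background and Previous Work

The weaknesses of the GP-LVM have been studied empirically. Lawrence and Quiñonero-Candela (2006) observed that it need not preserve local distances, and proposed back constraints. Titsias and Lawrence (2010) and Damianou, Titsias and Lawrence (2014) developed variational Bayesian versions, partly to resist overfitting. We know of no earlier proof of either consistency or inconsistency of the maximum likelihood embedding as $n$ and $p$ grow.

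The closest guarantees concern other estimators or known inputs. Whiteley, Gray and Rubin-Delanchy (2022) show, for finite rank kernels, that principal component scores recover the kernel features of the latent points when $n\to\infty$ and $p/n\to\infty$. Bitzer and Williams (2010) initialize the GP-LVM by matching the kernel to the sample covariance, and Proposition 5.6 is an elementary guarantee for that idea. Qaqish, Banerjee and Li (2026) study maximum likelihood for the three covariance parameters of a squared exponential process whose inputs are known.

Our general approach is that of Wald (1949). Redner (1981) extended it to quotient parameter spaces, and Datta and Chakrabarty (2023) applied it to linear probabilistic PCA in fixed dimension. We use their form of statement: convergence in a quotient metric for every estimator whose likelihood ratio is not too small. Their theorems do not cover a growing number of parameters, which can cause inconsistency (Neyman and Scott, 1948).

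Several tools in the proofs are borrowed. We bound likelihood ratios by description lengths, as in Barron and Cover (1991), and construct the descriptions using the inequality behind the EM algorithm (Dempster, Laird and Rubin, 1977). The cone argument in Lemma 7.5 is that of Stone (1977). Lemma 7.3 is a finite, noisy relative of the fact that bounded composition operators on the Fock space come from affine contractions (Carswell, MacCluer and Schuster, 2003). Its use of high order derivatives to amplify a Jacobian is in the spirit of Ishikawa (2021).

## 3 Problem Statement

**Notation.** Fix $q\ge1$ and $\kappa>1$, and let $n\to\infty$ with $p=p(n)$. The letter $C$ denotes a constant depending only on $q$ and $\kappa$, and $\mathsf L$ denotes a factor $(\log n)^C$. Both may change between occurrences. We write $\lambda=\log\log n$. Inequalities are asserted for large $n$, and "whp" means with probability tending to one. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator and Hilbert space norms, and $\|\cdot\|_F$ for the Frobenius norm.

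**The GP-LVM.** Let $k(z,z')=e^{-|z-z'|^2/2}$. For $Z=(z_1,\dots,z_n)$ put $K(Z)=(k(z_i,z_j))_{ij}$. The parameter space is
$$\Theta=\{\theta=(Z,a,s):\ Z\in(\mathbb R^q)^n,\ a,s\in[\kappa^{-1},\kappa]\}.$$
Under $\theta$, the columns of $Y\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma_\theta)$, where $\Sigma_\theta=aK(Z)+sI$. Up to a constant, the log-likelihood is
$$\ell(\theta)=-\tfrac p2\log\det\Sigma_\theta-\tfrac12\operatorname{tr}(Y^T\Sigma_\theta^{-1}Y).$$
A length scale only rescales $Z$. We therefore measure latent points in units of the length scale, and maximizing over $Z$ includes fitting it.

The supremum of $\ell$ is finite but need not be attained. We call $\hat\theta$ a *near-maximizer* if $\ell(\hat\theta)\ge\sup\ell-n$.

The data come from $\theta_0=(X,a_0,s_0)\in\Theta$. Thus $Y=F+E$, where $F$ and $E$ are independent, with independent $\mathcal N(0,a_0K(X))$ and $\mathcal N(0,s_0I)$ columns respectively. The rows of $Y,F,E$ are $y_i,f_i,\varepsilon_i$.

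The points $x_1,x_2,\dots$ are drawn independently from a law $\mu$ on an open convex set $\Omega\subset\mathbb R^q$. We assume that $\mu$ has a continuous positive density on $\Omega$ and that $\int e^{2|x|}d\mu<\infty$. Gaussian laws and uniform laws on cubes qualify. By the strong law, Chernoff bounds and Borel–Cantelli, almost every sequence has three properties.

- **(X1)** $\max_{i\le n}|x_i|\le\log n$ for large $n$.
- **(X2)** The empirical measures converge weakly to $\mu$.
- **(X3)** For each compact $U\subset\Omega$ and large $n$, every ball of radius $n^{-1/(2q)}$ centred in $U$ contains more than $n^{2/5}$ of $x_1,\dots,x_n$.

We fix such a sequence and treat it as nonrandom. The question is whether the fitted configuration approaches $X$ up to a rigid motion.

## 4 A primer on configurations and kernel features

**Definition 4.1.** For two configurations, let
$$d(Z,Z')=\inf_\rho\frac1n\sum_{i=1}^n\min\{1,|z_i-\rho z_i'|\},$$
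where $\rho$ ranges over the isometries of $\mathbb R^q$. This is a metric, bounded by one, on configurations modulo isometries. An estimator $\hat Z$ is *consistent* if $d(\hat Z,X)\to0$ in probability.

### 4.1 Cells and a finite net

A *cell* is a cube $v+[0,1)^q$ with corner $v\in\mathbb Z^q$. The nonempty sets $I_c=\{i:z_i\in c\}$ form a partition $\mathcal P(Z)$ of $\{1,\dots,n\}$. Let $N(Z)$ be its number of blocks.

Let $\Theta_n\subset\Theta$ consist of the parameters with latent coordinates in $n^{-10}\mathbb Z\cap[0,n^2]$ and with $a,s\in\kappa^{-1}+n^{-10}\mathbb Z$. Then $\log|\Theta_n|\le Cn\log n$.

**Lemma 4.2.** For each $\theta\in\Theta$ there is $\theta^\circ\in\Theta_n$ with $\mathcal P(Z^\circ)=\mathcal P(Z)$ and $\|\Sigma_\theta-\Sigma_{\theta^\circ}\|\le Cn^{-9}$. Moreover, $|z_i^\circ-z_j^\circ|<n-1$ implies $|(z_i-z_j)-(z_i^\circ-z_j^\circ)|\le Cn^{-10}$.

*Proof.* In each coordinate, list the distinct integer parts in increasing order. Shift the smallest to $0$ and shorten every gap exceeding $n$ to $n$. Keep the fractional parts, rounded down to the grid, and round $a,s$ down. The partition is unchanged. If a shortened gap separates $i$ and $j$, their distance exceeds $n-1$ both before and after. Otherwise their difference changes only by rounding. Every entry of $\Sigma_\theta$ therefore changes by at most $Cn^{-10}$. ∎

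### 4.2 Kernel features

The reproducing kernel Hilbert space $\mathcal H$ of $k$ has the orthonormal basis $z^\alpha e^{-|z|^2/2}/\sqrt{\alpha!}$, $\alpha\in\mathbb N^q$. Isometries of $\mathbb R^q$ act unitarily on it. The map $\Phi(z)=k(\cdot,z)$ is 1-Lipschitz, takes values in the unit sphere, and satisfies $\|\partial^\alpha\Phi\|^2\le2^{|\alpha|}\alpha!$.

Put $\nu=\lceil\log n\rceil$ and $D=(\nu+1)^q$. Let $\Phi_c$ be the Taylor polynomial of $\Phi$ of degree $\nu$ at the corner of the cell $c$. It has at most $D$ coefficients, each of norm at most $C$, and
$$\sup_{z\in c}\|\Phi(z)-\Phi_c(z)\|\le\frac{(2q)^{(\nu+1)/2}}{\sqrt{(\nu+1)!}}\le n^{-20}.\tag{4.1}$$

We also use two published theorems.

**Theorem 4.3** (Warren, 1968; Pollack and Roy, 1993). A list of $M\ge v$ real polynomials of degree at most $\delta\ge1$ in $v$ variables realizes at most $(C\delta M/v)^v$ sign vectors in $\{-,0,+\}^M$, with $C$ absolute.

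**Theorem 4.4** (Friesecke, James and Müller, 2002, Theorem 3.1). Let $U\subset\mathbb R^q$ be a bounded Lipschitz domain. There is $C_U$ such that each $\varphi\in W^{1,2}(U;\mathbb R^q)$ admits $R\in SO(q)$ with
$$\|\nabla\varphi-R\|_{L^2(U)}\le C_U\|\operatorname{dist}(\nabla\varphi,SO(q))\|_{L^2(U)}.$$
The reference assumes $q\ge2$, and the case $q=1$ is trivial.

## 5 Theoretical Results

Throughout, $\gamma=\gamma(q,\kappa)$ is a sufficiently large constant. The constants $C$ do not depend on it.

**Theorem 5.1** (Consistency). Let $p\ge n/(\log n)^{1/3}$. Every estimator satisfying $\ell(\hat\theta)\ge\ell(\theta_0)-n\log\log n$ is consistent. In particular, every near-maximizer is consistent.

**Theorem 5.2** (Size of the overfit). Let $(\log n)^\gamma\le p\le n$. Then whp
$$\Big|\sup_\Theta\ell-\ell(\theta_0)-n\log\frac np\Big|\le Cn\log\log n .$$

**Theorem 5.3** (Inconsistency). Let $(\log n)^\gamma\le p\le n/(\log n)^\gamma$. Whp every near-maximizer satisfies the following, with $\delta=C\log\log n/\log(n/p)\le1/2$.

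1. $(n/p)(\log n)^{-C}\le N(\hat Z)\le(n/p)(\log n)^C$.
2. No ball of radius $2\log n$ contains more than $\delta n$ fitted points.
3. $d(\hat Z,X)\ge1-\delta$.

**Corollary 5.4.** Let $p=\lceil n^\beta\rceil$ with $\beta>0$. For every near-maximizer, $d(\hat Z,X)$ converges in probability to $0$ if $\beta\ge1$, and to $1$ if $\beta<1$.

Theorem 5.3 alone would allow $\hat Z$ to be a magnified copy of $X$. The next result excludes this by using only ranks of distances. Say that $i$ *keeps* $j$ at rank $r$ in $Z$ if at most $r$ indices $l$ satisfy $|z_l-z_i|<|z_j-z_i|$.

**Theorem 5.5** (Loss of neighbours). In the range of Theorem 5.3, let $p\le r\le n/2$. Let $j(i)\ne i$ be any nonrandom choice of partners, such as the nearest neighbours in $X$. Whp, in every near-maximizer, the fraction of indices $i$ that keep $j(i)$ at rank $r$ is at most $C\log\log n/\log(n/r)$.

For example, let $p=\lceil\sqrt n\rceil$. For almost every point, the true nearest neighbour is then missing from its $n^{0.99}$ nearest fitted neighbours.

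A Gaussian prior on the latent points does not help if the length scale is fitted freely. Shrinking the points and the length scale together sends the penalty to zero and leaves $\ell$ unchanged. A near-maximizer of the penalized objective is therefore a near-maximizer of $\ell$.

The data nevertheless determine $X$ throughout the inconsistent range.

**Proposition 5.6.** If $p\to\infty$, any estimator $\tilde\theta$ that minimizes $\|YY^T/p-\Sigma_\theta\|_F$ to within $1$ is consistent.

## 6 Proof of theoretical results

We use the lemmas of Section 7. Call $\theta\in\Theta_n$ *competitive* if $\ell(\theta)\ge\ell(\theta_0)-n\lambda-p$. By Lemma 7.1, whp every competitive parameter occupies at most $N_0=\lceil(1+n/p)(\log n)^{C_0}\rceil$ cells.

Let $\tau_1,\dots,\tau_n$ be the eigenvalues of $\Sigma_{\theta_0}^{-1}\Sigma_\theta$, and put $\mathrm{Bh}(\theta)=\frac12\sum_j\log\cosh(\frac12\log\tau_j)$. Gaussian integration gives
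$$\mathbb E\,e^{\ell(\theta)-\ell(\theta_0)}=1,\qquad \mathbb E\,e^{(\ell(\theta)-\ell(\theta_0))/2}=e^{-p\,\mathrm{Bh}(\theta)}.$$
Let $\mathcal S\subset\Theta$ be finite and nonrandom. By Markov's inequality, with probability at least $1-2e^{-n}$, every $\theta\in\mathcal S$ satisfies
$$\ell(\theta)-\ell(\theta_0)\le\log|\mathcal S|+n,\qquad \tfrac12\big(\ell(\theta)-\ell(\theta_0)\big)+p\,\mathrm{Bh}(\theta)\le\log|\mathcal S|+n.\tag{6.1}$$

**Proof of Theorem 5.1.** By Lemma 7.1, whp $\hat\theta^\circ$ is competitive. In this range $N_0\le\mathsf L$.

If $p>n\log n$, put $\theta'=\hat\theta^\circ$. Applying (6.1) with $\mathcal S=\Theta_n$ gives $\mathrm{Bh}(\theta')\le C$.

Otherwise, let $\theta'$ be the codeword that Lemma 7.2 assigns to $\hat\theta^\circ$. Let $\mathcal S$ be the union of the codebooks over the at most $N_0^n$ partitions with at most $N_0$ blocks. Then $\log|\mathcal S|\le Cn\lambda$, so (6.1) gives
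$$\mathrm{Bh}(\theta')\le Cn\lambda/p\le C\lambda(\log n)^{1/3}.$$

In both cases $N(Z')\le\mathsf L$, and the eigenvalues for $\theta'$ satisfy
$$\max_j|\log\tau_j|\le4\,\mathrm{Bh}(\theta')+2=o\big((\log n)^{2/5}\big).$$
Lemma 7.3 gives $d(Z',X)\to0$. Since $\max_i|z_i'-\hat z_i^\circ|\to0$, also $d(\hat Z^\circ,X)\to0$.

Thus all but $o(n)$ of the $\hat z_i^\circ$ lie within $o(1)$ of their counterparts in an isometric image of $X$. By (X1), their mutual distances are less than $n-1$. On these indices Lemma 4.2 shows that $\hat Z$ is a translate of $\hat Z^\circ$ up to $o(1)$. ∎

**Proof of Theorem 5.2.** Let $\mathcal F$ be a nonrandom family of partitions with at most $N_0$ blocks. Apply (6.1) to the union of their codebooks. By Lemmas 4.2, 7.1 and 7.2, whp every $\theta\in\Theta$ with $\ell(\theta)\ge\ell(\theta_0)-n$ has $N(Z)\le N_0$ and satisfies
$$\mathcal P(Z)\in\mathcal F\quad\Longrightarrow\quad\ell(\theta)-\ell(\theta_0)\le\log|\mathcal F|+Cn\lambda.\tag{6.2}$$
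The family of all such partitions has $\log|\mathcal F|\le n\log N_0\le n\log(n/p)+Cn\lambda$. This gives the upper bound. The lower bound is Lemma 7.4. ∎

**Proof of Theorems 5.3 and 5.5.** By Lemma 7.4, whp every near-maximizer has $\ell(\hat\theta)-\ell(\theta_0)\ge n\log N_0-Cn\lambda$. Comparison with (6.2) yields a constant $C_1$ with the following property.

> $(\star)$ If $\mathcal F$ is nonrandom and $|\mathcal F|\le N_0^n\,e^{-C_1n\lambda}$, then whp no near-maximizer has $\mathcal P(\hat Z)\in\mathcal F$.

For part 1, the upper bound is $N(\hat Z)\le N_0$. For the lower bound, apply $(\star)$ to the partitions with at most $N_0(\log n)^{-C_1}$ blocks.

For part 2, a ball of radius $2\log n$ meets at most $\mathsf L$ cells. Suppose these cells hold at least $\delta n$ points. The partition is determined by the set of those points, its restriction to that set, and its restriction to the complement. There are at most $2^n\mathsf L^nN_0^{(1-\delta)n}$ possibilities. Since $N_0\ge n/p$, $(\star)$ applies when $\delta=C\lambda/\log(n/p)$ with $C$ large. Also $\delta\le C/\gamma\le1/2$.

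For part 3, fix an isometry $\rho$. By (X1), the points with $|\hat z_i-\rho x_i|<1$ lie in a ball of radius $2\log n$. By part 2 there are at most $\delta n$ of them.

For Theorem 5.5, use Lemma 7.5 with $N=N_0$. Its hypotheses hold because $N_0\le n/\log n$ and $r\ge p\ge n/N_0$. Its bound meets the condition in $(\star)$ when the fraction is $C\lambda/\log(n/r)$ with $C$ large. ∎

Corollary 5.4 follows from Theorems 5.1 and 5.3.

**Proof of Proposition 5.6.** We have $\mathbb E\|YY^T/p-\Sigma_{\theta_0}\|_F^2\le Cn^2/p$. Hence whp
$$\|\tilde aK(\tilde Z)-a_0K(X)\|_F=o(n).$$
The average entry of $K(\tilde Z)$ is then bounded below, so some ball of bounded radius holds a positive fraction of $\tilde Z$. Consequently, for each $\epsilon>0$, each of the two kernel matrices has a positive fraction of entries in $[1-\epsilon,1]$. All entries are at most $1$, so this forces $\tilde a\to a_0$. Thus $\|K(\tilde Z)-K(X)\|_F=o(n)$.

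Fix $q+1$ closed balls in $\Omega$ such that any choice of one point from each is affinely independent. By (X2), each holds a positive fraction of $X$. By averaging, we can choose one anchor index in each ball so that two quantities tend to zero: the kernel errors between anchors, and the mean squared kernel errors in the anchors' rows.

An isometry $\rho$ then matches the anchors up to $o(1)$. Fix $R$. For all but $o(n)$ of the indices with $|x_i|\le R$, the distances to the anchors agree up to $o(1)$ in the two configurations. These distances determine a point continuously, so $|\tilde z_i-\rho x_i|=o(1)$ for those indices. Now let $R\to\infty$. ∎

## 7 Auxiliary Lemmas

The first lemma takes the place of a compactness assumption.

**Lemma 7.1** (Localization). Let $p\ge(\log n)^2$. There are a constant $C_0$ and an event $\mathcal E$, holding whp, on which:

1. $|\ell(\theta)-\ell(\theta^\circ)|\le pn^{-7}$ for every $\theta\in\Theta$.
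2. Every competitive parameter has $N(Z)\le N_0=\lceil(1+n/p)(\log n)^{C_0}\rceil$.

The second is the main step. Once the cells are known, each point needs only $O(\log\log n)$ further bits, whereas the net uses order $\log n$.

**Lemma 7.2** (Compression). Let $(\log n)^\gamma\le p\le n\log n$. For each partition $\mathcal P$ with at most $N_0$ blocks there is a nonrandom codebook $\mathcal C(\mathcal P)\subset\Theta_n$, with $\log|\mathcal C(\mathcal P)|\le Cn\lambda$, such that the following holds on $\mathcal E$. For every competitive $\theta$ with $\mathcal P(Z)=\mathcal P$, some $\theta'\in\mathcal C(\mathcal P)$ satisfies
$$\mathcal P(Z')=\mathcal P,\qquad\max_i|z_i'-z_i|\le\frac{\sqrt q}{\log n},\qquad\ell(\theta')\ge\ell(\theta)-Cn.$$

The third says that even a loose comparison of covariances determines the configuration.

**Lemma 7.3** (Rigidity). Let $T=\exp((\log n)^{2/5})$. Then $d(Z,X)\to0$ uniformly over the configurations satisfying
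$$N(Z)\le T,\qquad K(Z)\preceq T^2(K(X)+I),\qquad K(X)\preceq T^2(K(Z)+I).$$

The last two supply the lower bound on the likelihood and the count needed for neighbours.

**Lemma 7.4** (Copies). If $(\log n)^4\le p\le n$, then whp $\sup\ell\ge\ell(\theta_0)+n\log(n/p)-Cn\lambda$.

**Lemma 7.5** (Counting). Let $N\le n/\log n$, $n/N\le r\le n$ and $0\le\delta\le1$, and fix partners $j(i)\neq i$. Consider the configurations with $N(Z)\le N$ in which at least $\delta n$ indices keep their partners at rank $r$. They induce at most $N^n(r/n)^{\delta n/3}e^{Cn\lambda}$ partitions.

## 8 Limitations and Broader Impact

We do not determine the exact power of $\log n$ at the threshold, and Theorems 5.2, 5.3 and 5.5 do not cover $p<(\log n)^\gamma$. The kernel is squared exponential, and the two variances range over a fixed compact interval. Theorem 5.5 does not rule out a coarse resemblance between $\hat Z$ and $X$ after rescaling.

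The negative results concern global optimization. They do not cover local optima, variational GP-LVMs, or a latent prior combined with a fixed length scale. Their practical message is that, when $n\gg p$, a higher likelihood is not by itself evidence of a better embedding.

## 9 Conclusion

For polynomial growth $p=n^\beta$, the maximum likelihood GP-LVM is consistent modulo rigid motions exactly when $\beta\ge1$. Both sides of this threshold come from one estimate. Up to $O(\log\log n)$ per observation, a configuration gains no more log-likelihood than the description length of its partition into cells. For $\beta\ge1$ this gain cannot pay for any distortion of the truth. For $\beta<1$ the maximum is reached only by configurations that scatter the observations.

## Appendix: Proofs of auxiliary lemmas

By (X1), $X$ occupies at most $\mathsf L$ cells. Let $\mathcal H_0$ be the span of the coefficients of their Taylor polynomials, so that $\dim\mathcal H_0\le\mathsf L$. Let $P_0$ be the orthogonal projection onto it, and put $h_i=P_0\Phi(x_i)$.

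By (4.1), $K(X)$ is the Gram matrix of the $h_i$ plus a positive semidefinite matrix with diagonal at most $n^{-40}$. Hence
$$\log\det\big(I+a_0K(X)/s_0\big)\le\mathsf L.\tag{A.1}$$
The same decomposition lets us realize $F$ so that $\mathbb E|f_i-\Gamma h_i|^2\le\kappa pn^{-40}$. Here $\Gamma:\mathcal H_0\to\mathbb R^p$ has independent $\mathcal N(0,a_0)$ entries in a fixed orthonormal basis.

Finally, let
$$\ell_F=-\frac{np}2\log s_0-\frac{\|E\|_F^2}{2s_0},$$
the log-likelihood of $Y$ given $F$.

### A.1 Proof of Lemma 7.1

Write $\Sigma=\Sigma_\theta$ and $Q=\operatorname{tr}(F^T\Sigma^{-1}F)$. Let $E_I$ denote the rows of $E$ indexed by $I$. The event $\mathcal E$ is defined by six conditions.

- **(E1)** $p/C\le|f_i|^2\le Cp$ and $|\varepsilon_i|^2\le Cp$ for all $i$.
- **(E2)** $\|\Gamma\|_F^2\le p\mathsf L$, and $|f_i-\Gamma h_i|\le n^{-10}\sqrt p$ for all $i$.
- **(E3)** $\|E_I\|^2\le C(p+|I|\log n)$ for all $I$.
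- **(E4)** $p\log\det\Sigma+\operatorname{tr}(E^T\Sigma^{-1}E)\ge-2\ell_F-Cn\log n$ for all $\theta\in\Theta_n$.
- **(E5)** $2\operatorname{tr}(F^T\Sigma^{-1}E)\ge-Q/2-Cn\log n$ for all $\theta\in\Theta_n$.
- **(E6)** $|\ell(\theta_0)-\ell_F|\le p\mathsf L$.

Each holds whp. Chi-square tail bounds and Markov's inequality give (E1) and (E2).

For (E3), the bound $\|E_I\|\le\sqrt{s_0}(\sqrt p+\sqrt{|I|}+t)$ fails with probability at most $e^{-t^2/2}$. Take $t^2=4|I|\log n$ and sum over nonempty $I$.

For (E4), apply Markov's inequality to the likelihood ratio of $\mathcal N(0,\Sigma)$ against $\mathcal N(0,s_0I)$ on the columns of $E$, and sum over $\Theta_n$.

Given $F$, the left side of (E5) is centred Gaussian with variance at most $4\kappa^2Q$. It falls below $-Q/2-t$ with probability at most $e^{-t/(4\kappa^2)}$. Again sum over $\Theta_n$.

For (E6), (A.1) gives $\mathbb E(\ell_F-\ell(\theta_0))\le p\mathsf L$. Also $\mathbb Ee^{\ell(\theta_0)-\ell_F}=1$, so $\mathbb E(\ell(\theta_0)-\ell_F)_+\le1$. Thus $\mathbb E|\ell(\theta_0)-\ell_F|\le p\mathsf L$, and Markov's inequality costs one more logarithm.

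Part 1 follows from Lemma 4.2 and (E1), because the change in $\ell$ is at most $Cn^{-9}(np+\|Y\|_F^2)$.

For part 2, (E4) and (E5) give $-2\ell(\theta)\ge-2\ell_F+Q/2-Cn\log n$. If $\theta$ is competitive, (E6) then yields
$$Q\le(n+p)\mathsf L.\tag{A.2}$$
The supremum of $k$ between two cells is summable over their integer displacement. Hence, for $v\in\mathbb R^n$,
$$v^TK(Z)v\le C\sum_c\Big(\sum_{i\in I_c}|v_i|\Big)^2\le C\sum_c|I_c|\sum_{i\in I_c}v_i^2.$$
So $\Sigma$ is dominated by $C$ times the diagonal matrix with entry $|I_c|$ at each $i\in I_c$. By (E1),
$$Q\ge\frac1C\sum_c\frac1{|I_c|}\sum_{i\in I_c}|f_i|^2\ge\frac{p\,N(Z)}C,$$
where the sum runs over occupied cells. Together with (A.2), this proves part 2. ∎

### A.2 Proof of Lemma 7.2

Work on $\mathcal E$, fix a competitive $\theta$, and write $K=K(Z)$. Note that $n+p\le n\mathsf L$.

**Step 1: a separate cost for each point.** Under $\theta$, consider the posterior law of the Gaussian process $f$. Its mean is
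$$g(z)=aY^T\Sigma^{-1}(k(z_i,z))_i=B\Phi(z),$$
where $B:\mathcal H\to\mathbb R^p$ is linear and $\|B\|\le\kappa^2\sqrt n\,\|Y\|\le n^2$. Each coordinate has posterior variance $\langle\Phi(z),S\Phi(z)\rangle$, for an operator $0\preceq S\preceq\kappa I$. Put
$$u_i(z)=\mathbb E_{\rm post}|y_i-f(z)|^2=|y_i-g(z)|^2+p\langle\Phi(z),S\Phi(z)\rangle.$$
For any $\theta'=(Z',a,s)$, Jensen's inequality gives
$$\begin{aligned}\ell(\theta')-\ell(\theta)&=\log\mathbb E_{\rm post}\exp\Big(-\frac1{2s}\sum_i\big[|y_i-f(z_i')|^2-|y_i-f(z_i)|^2\big]\Big)\\&\ge-\frac1{2s}\sum_i\big[u_i(z_i')-u_i(z_i)\big].\end{aligned}\tag{A.3}$$

**Step 2: the fitted values are close to the signal.** Let $G$ have rows $g(z_i)$. Then
$$F-G=s\Sigma^{-1}F-a\Sigma^{-1}KE.$$
The first term has squared Frobenius norm at most $sQ\le n\mathsf L$, by (A.2).

Let $U$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that, on each $I_c$, are the values at the $z_i$ of a polynomial of degree at most $\nu$. It is block diagonal, with blocks of rank at most $D$. By (4.1), $\|K(I-U)\|\le n^{-19}$. Since $\|a\Sigma^{-1}K\|\le1$, the second term has Frobenius norm at most $\|UE\|_F+1$. By (E3),
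$$\|UE\|_F^2\le D\sum_c\|E_{I_c}\|^2\le CD(N_0p+n\log n)\le n\mathsf L.\tag{A.4}$$
Hence $\|F-G\|_F^2\le n\mathsf L$.

**Step 3: a short header for each cell.** For each occupied cell $c$, choose a $D\times p$ matrix $R_c$ with orthonormal rows whose span contains $B\Phi_c(\mathbb R^q)$. This is possible because $p\ge D$. Consider
$$R_cB\Phi_c(z),\qquad p\langle\Phi_c(z),S\Phi_c(z)\rangle,\qquad R_c\Gamma.$$
Expand the two polynomials at the corner of $c$. Round their coefficients, and the entries of the matrix, to multiples of $n^{-6}$. Call the results $\Psi_c$, $V_c$ and $\Gamma_c$. This *header* consists of at most $\mathsf L$ numbers, each bounded by $n^3$.

For $i\in I_c$, put
$$\Delta_i(z)=\Psi_c(z)-\Gamma_ch_i,\qquad\xi_i=R_c\varepsilon_i.$$
By (4.1) and (E2), uniformly in $z\in c$,
$$\Delta_i(z)=R_c(g(z)-f_i)+O(n^{-5}).$$
Moreover, $g(z)$ is within $n^{-18}$ of the row space of $R_c$, and $|y_i-g(z)|\le2n^2$. Therefore, uniformly in $z\in c$,
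$$u_i(z)=|\xi_i-\Delta_i(z)|^2+V_c(z)+|(I-R_c^TR_c)y_i|^2+O(n^{-2}).\tag{A.5}$$

Step 2 gives $\sum_i|\Delta_i(z_i)|^2\le n\mathsf L$. By (A.4), also $\sum_i|\xi_i|^2\le D\sum_c\|E_{I_c}\|^2\le n\mathsf L$. So there is a nonrandom positive integer $b\le\mathsf L$ such that all but $n/\log n$ indices satisfy
$$|\Delta_i(z_i)|\le b,\qquad|\xi_i|\le b.$$
Call these indices *regular*.

**Step 4: rounding the points.** Let $i\in I_c$ be regular. Divide the grid points $z\in c$ with $|\Delta_i(z)|\le b$ into classes according to the coordinatewise integer parts
$$\big(\lfloor bD\,\Delta_i(z)\rfloor,\ \lfloor\nu z\rfloor\big).$$
The first vector is determined by the signs of $D(2b^2D+1)$ polynomials of degree at most $\nu$ in $q$ variables. The second takes at most $\nu^q$ values. By Theorem 4.3 there are at most $\mathsf L$ classes, whatever the header is.

Let $z_i'$ be the lexicographically first minimizer of $V_c$ in the class of $z_i$. Within a class, $\Delta_i$ varies by at most $1/b$, so $|\xi_i-\Delta_i|^2$ varies by at most $4$. By (A.5),
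$$u_i(z_i')\le u_i(z_i)+5.$$
Also $z_i'\in c$ and $|z_i'-z_i|\le\sqrt q/\nu$. For irregular $i$, put $z_i'=z_i$. Now (A.3) gives $\ell(\theta')\ge\ell(\theta)-Cn$.

**Step 5: counting.** Given $\mathcal P$ and the nonrandom vectors $h_i$, the following data determine $\theta'$.

- The pair $(a,s)$, and the cell and header of each block. There are at most $e^{N_0\mathsf L}$ choices, and $N_0\mathsf L\le n$ when $\gamma$ is large.
- The irregular indices and their positions. There are at most $2^n(n^C)^{n/\log n}\le e^{Cn}$ choices.
- For each regular $i$, the rank of its class in lexicographic order. There are at most $\mathsf L^n$ choices in all.

The reconstruction does not use the $\xi_i$ or any other random quantity. Let $\mathcal C(\mathcal P)$ be the set of all parameters reconstructed from such data. It is nonrandom and has at most $e^{Cn\lambda}$ elements. ∎

### A.3 Proof of Lemma 7.3

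All estimates below are uniform over the configurations in the lemma.

**Step 1: a smooth map from $X$ to $Z$.** The first matrix inequality says that the linear map
$$\Big(\sum_iv_i\Phi(x_i),\,v\Big)\longmapsto\sum_iv_i\Phi(z_i)$$
has norm at most $T$ on a subspace of $\mathcal H\oplus\mathbb R^n$. Extend it by zero on the orthogonal complement, as in Douglas (1966). Then compose it with the projection onto the span of the Taylor coefficients of the cells occupied by $Z$. The result $(A,A_1)$ has norm at most $T$ and rank at most $TD$. By (4.1),
$$\sum_i\|\Phi(z_i)-A\Phi(x_i)\|^2\le2\|A_1\|_F^2+1\le3T^3D=n^{o(1)}.$$
The second matrix inequality and the projection $P_0$ similarly give $A'$ with $\|A'\|\le T$ and
$$\sum_i\|\Phi(x_i)-A'\Phi(z_i)\|^2\le n^{o(1)}.$$
Call $i$ *good* if both errors are at most $n^{-1/6}$. Fewer than $n^{2/5}$ indices are not good.

Fix a smooth function $\chi$ that vanishes on $(-\infty,1/2]$ and is positive elsewhere. For $w\in\mathcal H$ within $1/8$ of some $\Phi(z_0)$, put
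$$\Pi(w)=\frac{\int z\,\chi(w(z))\,dz}{\int\chi(w(z))\,dz}.$$
The weight vanishes where $k(z,z_0)<3/8$ and is bounded below where $k(z,z_0)\ge3/4$. Centring the integrals at $z_0$ shows that $\Pi$ is smooth, with its first two derivatives bounded by $C$. By symmetry, $\Pi(\Phi(z_0))=z_0$.

Fix bounded open convex sets $U,U'$ with $\overline U\subset U'$ and $\overline{U'}\subset\Omega$. By (X3), each $x\in U'$ is within $n^{-1/(2q)}$ of a good $x_i$. For this $i$,
$$\|A\Phi(x)-\Phi(z_i)\|\le2Tn^{-1/(6q)}.$$
Thus $\varphi(x)=\Pi(A\Phi(x))$ is defined on $U'$, and $|\varphi(x)-z_i|\le CTn^{-1/(6q)}$. With $\eta=n^{-1/(7q)}$, it follows that on $U'$
$$\|\Phi(\varphi(x))-A\Phi(x)\|\le\eta,\qquad\|\Phi(x)-A'\Phi(\varphi(x))\|\le\eta.\tag{A.6}$$
Moreover, $\|\nabla\varphi\|\le CT$ and $\|\nabla^2\varphi\|\le CT^2$. Every good $x_i\in U'$ satisfies $|\varphi(x_i)-z_i|\le\eta$.

**Step 2: a product inequality.** Put $m=\lfloor\sqrt{\log n}\rfloor$ and $t=T^{-10}$. Let $e$ be a unit vector, and let $\xi_j=\xi_0+jte$ for $0\le j\le m$. Suppose that points $\zeta_j$ and an operator $M$ on $\mathcal H$ satisfy
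$$\|M\|\le T,\qquad|\zeta_j-\zeta_0|\le1/m,\qquad\|\Phi(\zeta_j)-M\Phi(\xi_j)\|\le\eta.$$
We claim that
$$\prod_{j=1}^m\frac{|\zeta_j-\zeta_0|}{jt}\le7T.\tag{A.7}$$

Translations act unitarily, so assume $\xi_0=\zeta_0=0$. We may also assume $\zeta_j\ne0$ for $j\ge1$. Define
$$u(z)=\exp(-|z|^2/2)\prod_{j=1}^m\Big\langle\zeta_j-z,\frac{\zeta_j}{|\zeta_j|}\Big\rangle.$$
Then $u(0)=\prod_{j\ge1}|\zeta_j|$, and $u(\zeta_j)=0$ for $j\ge1$.

Consider the Gaussian times a polynomial of degree less than $j$. In the basis of Section 4.2, after a rotation, multiplication by a unit linear form increases its norm by a factor at most $\sqrt j$. Hence
$$\|u\|\le\prod_{j=1}^m(\sqrt j+1/m)\le3\sqrt{m!}.$$

Let $w=M^*u$. Then $\|w\|\le T\|u\|$ and $|w(\xi_j)-u(\zeta_j)|\le\eta\|u\|$. Along the line, write
$$W(\sigma)=\exp(\sigma^2/2)\,w(\sigma e)=\sum_lw_l\frac{\sigma^l}{\sqrt{l!}},\qquad\sum_lw_l^2\le\|w\|^2.$$
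For $0\le\sigma\le mt$, Cauchy–Schwarz and $\binom{m+l}l\le(m+1)^l$ give
$$|W^{(m)}(\sigma)|^2\le\|w\|^2\sum_l\frac{(m+l)!}{l!^2}\sigma^{2l}\le\|w\|^2\,m!\,\exp((m+1)\sigma^2)\le4\,m!\,\|w\|^2.$$
So the finite difference $\sum_{j=0}^m(-1)^j\binom mjW(jt)$ has absolute value at most $6Tt^mm!$. It differs from $u(0)$ by at most $2^{m+1}\eta\|u\|$. Divide by $t^mm!$. Since $2^mt^{-m}=n^{o(1)}$, the error tends to zero, and (A.7) follows.

**Step 3: the Jacobian is almost orthogonal.** Fix $x\in U$ and put $J=\nabla\varphi(x)$. Apply (A.7) with $M=A$, $\xi_j=x+jte$ and $\zeta_j=\varphi(\xi_j)$. Each factor equals $|Je|+O(T^2mt)$. Hence
$$\|J\|\le(7T)^{1/m}+o(1)=1+o(1).$$

For the inverse, the second bound in (A.6) gives
$$t/2\le\|\Phi(x+te)-\Phi(x)\|\le Tt|Je|+CT^3t^2+2\eta.$$
So $\|J^{-1}\|\le4T$. For $|v|\le mt$, consider
$$h\longmapsto h-J^{-1}\big(\varphi(x+h)-\varphi(x)-v\big).$$
On the ball $|h|\le8Tmt$, its derivative has norm $O(T^4mt)\le1/2$. Its value at $0$ has norm at most $4Tmt$. It is therefore a contraction of that ball, and its fixed point $h(v)$ satisfies
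$$\varphi(x+h(v))=\varphi(x)+v,\qquad h(v)=J^{-1}v+O(T^5m^2t^2).$$
Apply (A.7) with $M=A'$, $\xi_j=\varphi(x)+jte$ and $\zeta_j=x+h(jte)$. Each factor equals $|J^{-1}e|+o(1)$. Hence $\|J^{-1}\|\le1+o(1)$.

**Step 4: conclusion.** On $U$, the Jacobian $\nabla\varphi$ is uniformly within $o(1)$ of $O(q)$. Its determinant has constant sign, because $U$ is connected. Apply Theorem 4.4, after a reflection if necessary, and then Poincaré's inequality. This gives isometries $\rho_n$ with $\varphi-\rho_n\to0$ in $L^2(U)$.

These differences are uniformly Lipschitz on the convex set $U$, so the convergence is uniform. Thus $|z_i-\rho_nx_i|\to0$ uniformly over the good $x_i\in U$. By (X2), $\limsup d(Z,X)\le1-\mu(U)$. Now let $U$ exhaust $\Omega$. ∎

### A.4 Proof of Lemma 7.4

Let $M=\lfloor n/(p(\log n)^{C_2})\rfloor$, with $C_2$ chosen at the end. If $M<3$, the claim follows from $\sup\ell\ge\ell(\theta_0)$. Assume $M\ge3$.

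**Step 1: choice of directions.** Let $\varepsilon,\xi_1,\dots,\xi_M$ be independent standard normal vectors in $\mathbb R^p$, and put $v_m=\xi_m/|\xi_m|$. The expected maximum $e_M$ of $M$ independent standard normal variables satisfies $e_M^2=2\log M-O(1+\log\log M)$. Conditioning on $\varepsilon$ gives
$$\mathbb E\max_m\langle\varepsilon,\xi_m\rangle/\sqrt p=e_M\,\mathbb E|\varepsilon|/\sqrt p\ge e_M(1-1/p).$$
Replacing $\xi_m/\sqrt p$ by $v_m$ changes the $m$th term by $\langle\varepsilon,v_m\rangle(|\xi_m|-\sqrt p)/\sqrt p$. Both factors in the numerator are sub-Gaussian with absolute constants. By Cauchy–Schwarz, the expected maximum changes by at most $C\log M/\sqrt p\le C/\log n$.

We can therefore fix nonrandom unit vectors $v_1,\dots,v_M$ for which $w=\mathbb E\max_m\langle\varepsilon,v_m\rangle\ge0$ satisfies
$$2\log M-C\lambda\le w^2\le2\log M.$$
Let $\zeta_i=\max_m\langle\varepsilon_i,v_m\rangle/\sqrt{s_0}$, attained at $m(i)$. The $\zeta_i$ are independent with mean $w$. Their variance is at most $1$, by the Gaussian Poincaré inequality.

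**Step 2: the configuration.** Keep $a_0,s_0$ and put $z_i=x_i+R\,m(i)\,e$, for a unit vector $e$. As $R\to\infty$, the covariance converges to a block diagonal matrix with blocks $\Sigma_I=a_0K(X)_{II}+s_0I_{|I|}$, one for each nonempty $I=\{i:m(i)=m\}$. By (A.1),
$$\log\det\Sigma_I\le|I|\log s_0+\mathsf L.$$
The kernel ridge regression identity gives
$$\operatorname{tr}(Y_I^T\Sigma_I^{-1}Y_I)=\min_{g\in\mathcal H^p}\Big\{\frac1{s_0}\sum_{i\in I}|y_i-g(x_i)|^2+\frac{\|g\|^2}{a_0}\Big\}.$$

Let $\tau=(\log n)^2$ and $u(x)=\exp(-|x|^2/(2\tau^2))$. This function is $\tau^q$ times the average of $\Phi$ under $\mathcal N(0,(\tau^2-1)I_q)$, so $\|u\|\le\tau^q$. By (X1), $1-(\log n)^{-2}\le u(x_i)\le1$. On block $m$, choose
$$g(x)=\Gamma P_0\Phi(x)+\sqrt{s_0}\,w\,u(x)\,v_m.$$
By (E1) and (E2), $\|g\|^2\le p\mathsf L$, and for $i$ in that block
$$|y_i-g(x_i)|^2/s_0\le|\varepsilon_i|^2/s_0-2w\,u(x_i)\zeta_i+w^2+1.$$
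By Chebyshev's inequality, whp $\sum_iu(x_i)\zeta_i\ge nw(1-(\log n)^{-2})-n^{2/3}$. Summing over the blocks and using (E6), we obtain
$$\sup\ell\ge\ell(\theta_0)+\tfrac12nw^2-Mp\mathsf L-Cn.$$
This factor $\mathsf L$ does not depend on $C_2$. Choose $C_2$ so that $Mp\mathsf L\le n$. Since $w^2/2\ge\log(n/p)-C\lambda$, the lemma follows. ∎

### A.5 Proof of Lemma 7.5

Call a cell *heavy* if it holds at least $h=n/(N\log n)$ points. The other cells hold at most $n/\log n$ points in total. Call $c$ a *source* of an occupied cell $c'$ if some index in $I_c$ keeps some index in $I_{c'}$ at rank $r$.

**Step 1: few heavy sources.** We claim that the corners of the sources of $c'$ lie in at most $C$ closed balls, which together contain the corners of at most $C(1+r/h)$ heavy cells.

Put the origin at the corner of $c'$, and let $b=\sqrt q$. The ball of radius $20b$ about the origin contains at most $C$ corners. Cover the rest of space by $C$ cones, in each of which any two vectors make an angle with cosine at least $3/4$.

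Consider the source corners in one cone that lie outside this ball. Let $v$ be one of largest norm $R$. Each such corner $u$ satisfies
$$|u-v|^2\le R^2+|u|^2-\tfrac32R|u|\le(R-|u|/4)^2\le(R-5b)^2.$$
So all of them lie in the ball of radius $R-5b$ about $v$.

Let $i$, in the cell with corner $v$, keep $j\in I_{c'}$. Then $|z_i-z_j|\ge R-2b$. Every point whose cell has its corner in the ball about $v$ is within $R-3b$ of $z_i$. There are thus at most $r$ such points, and at most $r/h$ heavy cells with a corner in that ball. This proves the claim. Since $r\ge n/N$, we have $C(1+r/h)\le CN(r/n)\log n$.

**Step 2: describing the partition.** Every subgraph of the graph with edges $\{i,j(i)\}$ has at most as many edges as vertices, so this graph is 3-colourable. Among the indices that keep their partners, take a largest colour class and remove those outside heavy cells. The resulting set $S$ satisfies
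$$|S|\ge\delta n/3-n/\log n,\qquad j(S)\cap S=\emptyset.$$

Number the $N'\le N$ occupied cells. The following data determine the partition.

- The number $N'$, the set of heavy cells, and the set $S$. There are at most $e^{Cn}$ choices.
- The record of which corners lie in which of the $CN'$ balls of Step 1. It is a sign vector of $CN'^2$ quadratics in $CN'$ variables, namely the corners, centres and radii. By Theorem 4.3 there are at most $e^{CN\log n}\le e^{Cn}$ choices.
- The cell of each $i\notin S$. There are at most $N$ choices for each.
- The cell of each $i\in S$. It is a heavy source of the already known cell of $j(i)$, so there are at most $CN(r/n)\log n$ choices for each.

The product is at most $e^{Cn\lambda}N^n(r/n)^{\delta n/3-n/\log n}$. Finally, $(n/r)^{n/\log n}\le e^n$, which gives the stated bound. ∎
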